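# The best elemental fit in regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elemental fit $b_J$ passes exactly through $p$ of the $n$ cases in a regression with coefficients $\beta\in\mathbb R^p$. Olive and Hawkins (2007) proved that the best one is within $O_P(n^{-1})$ of $\beta$ when $p$ is fixed and a positive proportion of the elemental design matrices have a bounded inverse. We remove both restrictions and give a matching lower bound. Suppose the errors are iid, with a finite mean and a bounded density $f$ that is positive and continuous near zero. Then $R=\min_J\|X(b_J-\beta)\|_1$ has exact order $p$, uniformly over all $n\ge p$ and all design matrices $X$ of rank $p$. For symmetric log-concave $f$, $p/(\pi e)\le f(0)\,ER\le p$. Under two further conditions on the design, the best of $K$ random elemental fits has Euclidean error of exact order $K^{-1/p}$ as $K^{1/p}\to\infty$, with constants free of $p$.

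KEY WORDS: Basic Resampling; High Dimension; Hyperplane Arrangement; Robust Regression; Zonotope.

## 1 Introduction

We work with the linear model

$$Y=X\beta+\varepsilon, \tag{1}$$

in which the $n\times p$ matrix $X$ has rank $p$ and rows $x_i^T$, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ is the error vector. The design is treated as fixed. Random predictors that are independent of the errors are handled by conditioning.

A set $J$ of $p$ cases is called *elemental*. There are $N=\binom np$ such sets, and each one with a nonsingular submatrix $X_J$ gives a fit $b_J=X_J^{-1}Y_J$. High breakdown estimators such as least median of squares and least trimmed squares (LTS) are commonly approximated by evaluating their criterion at $K$ elemental fits and keeping the winner (Rousseeuw 1984; Hawkins 1993). Let $b_{o,n}$ be the examined fit that is closest to $\beta$ in the Euclidean norm $\|\cdot\|$, with the distance taken to be infinite if no examined set gives a fit. No criterion can select a more accurate fit than $b_{o,n}$. We write $U_n\asymp_P V_n$ if both $U_n/V_n$ and $V_n/U_n$ are bounded in probability.

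For fixed $p$, Hawkins and Olive (2002) showed under regularity conditions that the rate of $b_{o,n}$ cannot exceed $K^{1/p}$. The main theorem of Olive and Hawkins (2007) gives $\|b_{o,n}-\beta\|=O_P(n^{-1})$ when every set is examined, under (A1) and (A2) below. They also obtained $O_P(K^{-1/p})$ for random sets. We know of no later sharpening of these results. They do not give the dependence on $p$, and (A2) excludes designs as simple as an intercept together with the indicator of a rare group.

Section 2 studies the total absolute error of the best fitted values,

$$R=\min_J\|X(b_J-\beta)\|_1=\min_J\sum_{i=1}^n|x_i^T(b_J-\beta)|, \tag{2}$$

where the minimum is over all elemental fits. The main result, Theorem 2, gives finite sample upper and lower bounds on $R$ that depend on neither $n$ nor $X$. For example, with iid $N(0,\sigma^2)$ errors,

$$0.29\,\sigma p\le ER\le 2.51\,\sigma p$$

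for every design of rank $p$. The theorem of Olive and Hawkins follows under their own assumptions. For the error laws in the abstract and designs satisfying (B2) and (B3) below, we get $\|b_{o,n}-\beta\|\asymp_P p/n$ however $p$ grows. Section 3 treats randomly drawn sets, limit laws for fixed $p$, and the approximation of targets that depend on the data.

Several ideas come from other fields. Bounding a vertex of a random polyhedron through its $p$ active constraints and lack of memory goes back at least to Dyer, Frieze and McDiarmid (1986). The closest relative of Lemma 1 is the beta bound of Campi and Garatti (2008) on the violation probability of a convex program with iid constraints, which already suggests the order $p/n$ for iid cases. Volume products of zonoids are a standard way to count vertices in Poisson hyperplane mosaics (Schneider and Weil 2008, ch. 10). The step that frees our upper bound from all design conditions is to condition on the signs of the errors and use them to steer the search for a vertex.

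## 2 The nearest elemental fit

Put $v=b-\beta$. The fit $b$ passes through case $i$ exactly when $x_i^Tv=\varepsilon_i$. Thus the elemental fits are the vertices of an arrangement of random hyperplanes, and we seek a vertex near the origin. Throughout, $\Gamma_p$ denotes a sum of $p$ independent exponential variables with mean one, and $\omega_p$ is the volume of the Euclidean unit ball.

The first two assumptions below are those of Olive and Hawkins (2007). Each result states which assumptions it uses.

(A1) The errors are iid, and their density $f$ is continuous and positive on an interval around zero.

(A2) For constants $\tau,B>0$, at least $\tau N$ elemental sets have $\|X_J^{-1}\|\le B$.

(B1) The errors are independent with continuous distribution functions, and
$$P(|\varepsilon_i|>w\mid \operatorname{sign}\varepsilon_i)\le S(w)\qquad\text{for all } i \text{ and all } w\ge0,$$
where $S$ is nonincreasing, $S(0)=1$, and $S(w)<1$ for $w>0$.

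(B2) For a constant $\kappa>0$ and every unit vector $u$, $\sum_i\min(|x_i^Tu|,1)\ge\kappa n$.

(B3) For a constant $\Lambda$ and every unit vector $u$, $\sum_i|x_i^Tu|\le\Lambda n$.

For fixed $p$, (A2) implies (B2). Indeed, $\|X_J^{-1}\|\le B$ gives $\sum_{j\in J}\min(|x_j^Tu|,1)\ge\min(1/B,1)$, and averaging over all $J$ yields $\kappa=\tau\min(1/B,1)/p$.

Conditions (B2) and (B3) also hold with constants free of $p$ for many random designs. Suppose the $x_i$ are iid, $Ex_ix_i^T=I_p$, and $E\min(|x_i^Tu|,1)\ge2\kappa$ for all unit $u$, as for standard normal predictors. By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the largest deviation over $u$ of either sum from its mean has expectation at most $4\sqrt{np}$. Hence both conditions hold, with $\Lambda=2$, with probability tending to one if $p/n\to0$.

Olive and Hawkins find a good set among the cases with the smallest absolute errors. In high dimensions the smallest errors do not give the best fit. With standard normal predictors, the fit to the $p$ cases with the smallest absolute errors has $\|b_J-\beta\|^2$ distributed as $\|\varepsilon_J\|^2/\chi_1^2$. Under (A1) with $p/n\to0$, its error therefore has order $p^{3/2}/n$. We instead choose the cases one at a time.

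Fix vectors $z_1,\dots,z_n,g\in\mathbb R^p$. Let $w_1,\dots,w_n$ be independent with values in $\mathbb R\cup\{\infty\}$, and suppose that their laws $\nu_i$ have no atoms in $\mathbb R$. Hyperplane $i$ is $\{v:z_i^Tv=w_i\}$, which is empty if $w_i=\infty$. For each index set $J$ with $|J|<p$, fix a unit vector $u_J$ such that

$$z_j^Tu_J=0\quad(j\in J),\qquad g^Tu_J\ge0. \tag{3}$$

Start from $v_0=0$ and $J_0=\emptyset$. At step $k=1,\dots,p$, travel from $v_{k-1}$ in the direction $u_{J_{k-1}}$ until a hyperplane with index outside $J_{k-1}$ is met. Call the meeting point $v_k$, and add that index to $J_{k-1}$ to form $J_k$. If no such hyperplane is met, the path *escapes* and ends with a half-line. When $p=2$, the path goes from the origin to a line and follows that line until it meets a second one.

**Lemma 1.** *Almost surely no step ends in a tie, and a path that does not escape ends at the unique solution of $z_j^Tv=w_j$, $j\in J_p$. Let $I_i$ be the interval of values taken by $z_i^Tv$ along the path. Then*

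$$W=-\sum_{i=1}^n\log\{1-\nu_i(I_i)\}$$

*is stochastically no larger than $\Gamma_p$.*

**Proof.** Let $\mathcal F_k$ be generated by the first $k$ steps. Define $I_i^k$ and $W_k$ in the same way as $I_i$ and $W$, using only those steps. We claim that, given $\mathcal F_k$ and no escape so far, the $w_i$ with $i\notin J_k$ are independent, with laws $\nu_i$ conditioned on the complement of $I_i^k$. This is true for $k=0$, since $I_i^0=\{0\}$.

Assume the claim for some $k<p$, and put $u=u_{J_k}$. For $i\notin J_k$, let

$$I_i(s)=I_i^k\cup\{z_i^T(v_k+ru):0\le r\le s\},$$

and let $T_i\le\infty$ be the distance along the ray to hyperplane $i$. Then $T_i>s$ if and only if $w_i\notin I_i(s)$. The $T_i$ are conditionally independent and have no finite atoms. So if $T=\min_iT_i$ is finite, it is almost surely attained at a single index $j$. This index has $z_j^Tu\ne0$, so $z_j$ is linearly independent of the vectors already chosen. Given $j$ and $T=s$, the other $w_i$ are still independent and are conditioned only on $w_i\notin I_i(s)$. This proves the claim for $k+1$, and with it the first assertion.

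It also follows that

$$P(T>s\mid\mathcal F_k)=\prod_{i\notin J_k}\frac{1-\nu_i(I_i(s))}{1-\nu_i(I_i^k)}=e^{-A(s)},$$

where $A$ is a continuous nondecreasing function into $[0,\infty]$ with $A(0)=0$. By (3) the intervals with $i\in J_k$ do not grow. Hence $W_{k+1}-W_k=A(T)$, where $A(\infty)$ is defined as a limit.

Fix $y\ge0$. If $A(\infty)\le y$, then $A(T)>y$ is impossible. Otherwise $A(s)=y$ for some $s$, and $A(T)>y$ implies $T>s$. In both cases

$$P(W_{k+1}-W_k>y\mid\mathcal F_k)\le e^{-y}.$$

After an escape, take the remaining increments to be zero. Induction on $k$ now shows that $W_k$ is stochastically no larger than $\Gamma_k$. QED

For the function $S$ in (B1), put $H=-\log S$ and

$$C=\sup_{w>0}\frac{\int_0^wS(y)\,dy}{1-S(w)},\qquad \psi(t)=\sup\Big\{\frac{w}{H(w)}:w>0,\ H(w)\le t\Big\}. \tag{4}$$

If $S(w)=e^{-hw}$, then $C=\psi(t)=1/h$.

**Theorem 2.** *Let $X$ be any $n\times p$ matrix of rank $p$, and let $t>0$.*

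*(a) If (B1) holds, then*

$$ER\le2Cp\qquad\text{and}\qquad P\{R>2t\psi(t)\}\le P(\Gamma_p>t). \tag{5}$$

*(b) Suppose the errors are independent and have densities bounded by $L$ on $[-t,t]$. Then*

$$P(R\le t)\le E\,\#\{J:\|X(b_J-\beta)\|_1\le t\}\le\frac1{\pi p}\Big(\frac{\pi eLt}{p}\Big)^p. \tag{6}$$

*If the densities are bounded by $L$ everywhere, then $ER\ge p/(\pi eL)$.*

**Proof.** (a) Condition throughout on the signs $\sigma_i=\operatorname{sign}\varepsilon_i$, and run the search with

$$z_i=\sigma_ix_i,\qquad w_i=|\varepsilon_i|,\qquad g=\sum_{i=1}^nz_i.$$

The $w_i$ are independent and positive, with continuous survival functions $S_i\le S$. The path never crosses a hyperplane, so it stays in $\{v:z_i^Tv\le w_i\text{ for all }i\}$.

The path cannot escape. For any direction $u=u_J$, the numbers $z_i^Tu$ are not all zero because $X$ has rank $p$, and their sum is nonnegative by (3). Thus one of them is positive, and the corresponding hyperplane lies ahead. The path therefore ends at $v_p=b_J-\beta$ for the elemental set $J=J_p$.

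Let $M_i\ge0$ be the maximum of $z_i^Tv$ along the path. By (3), $g^Tv_p\ge0$. Since $|y|=2\max(y,0)-y$,

$$R\le\sum_i|z_i^Tv_p|=2\sum_i\max(z_i^Tv_p,0)-g^Tv_p\le2\sum_iM_i. \tag{7}$$

Now $1-\nu_i(I_i)=S_i(M_i)\le S(M_i)$, so $\sum_iH(M_i)\le W$. If $W\le t$, then every $H(M_i)\le t$, and hence $M_i\le\psi(t)H(M_i)$. In that case (7) gives $R\le2t\psi(t)$. The tail bound follows from Lemma 1.

For the mean, fix $i$ and repeat the search with $w_i$ replaced by $\infty$, keeping $g$ and all the $u_J$ unchanged. Let $M_i^*\le\infty$ be the supremum of $z_i^Tv$ on this second path. It is independent of $w_i$, and the two paths agree until hyperplane $i$ is reached. If $w_i<M_i^*$, then $i$ enters $J$ and $z_i^Tv$ remains equal to $w_i$ from then on. If $w_i>M_i^*$, the paths coincide and $i\notin J$. Equality has probability zero. Thus $M_i=\min(w_i,M_i^*)$, and

$$E(M_i\mid M_i^*)=\int_0^{M_i^*}S_i(y)\,dy\le C\{1-S_i(M_i^*)\}=C\,P(i\in J\mid M_i^*).$$

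The inequality uses (4) and $S_i\le S$, with a limit if $M_i^*=\infty$. Since $|J|=p$, summation gives $\sum_iEM_i\le Cp$, and (7) gives $ER\le2Cp$. Neither bound depends on the signs, so both hold unconditionally.

(b) Let $Z=\sum_i[-x_i,x_i]$ be the zonotope generated by the predictors. Its support function is $\|Xv\|_1$, so its polar body is $Z^\circ=\{v:\|Xv\|_1\le1\}$. We use the volume formula for zonotopes and the Blaschke–Santaló inequality for origin-symmetric convex bodies (see Schneider 2014):

$$\operatorname{vol}Z=2^p\sum_J|\det X_J|,\qquad \operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le\omega_p^2.$$

If $X_J$ is nonsingular, then $b_J-\beta=X_J^{-1}\varepsilon_J$ has density

$$|\det X_J|\prod_{j\in J}f_j(x_j^Tv), \tag{8}$$

where $f_j$ is the density of $\varepsilon_j$. On $tZ^\circ$ every $|x_j^Tv|$ is at most $t$. The expected count in (6) is therefore at most

$$(Lt)^p\operatorname{vol}Z^\circ\sum_J|\det X_J|\le(Lt/2)^p\omega_p^2.$$

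Stirling's inequality gives $\omega_p^2\le(\pi p)^{-1}(2\pi e/p)^p$, which proves (6).

If $L$ is a global bound, then $P(R\le t)\le(t/t_0)^p$ for all $t$, where $t_0=(\pi p)^{1/p}p/(\pi eL)$. Integrating $P(R>t)$ over $[0,t_0]$ gives $ER\ge t_0\,p/(p+1)$. The last assertion follows because $(\pi p)^{1/p}\ge e^{1/p}\ge1+1/p$. QED

**Corollary 3.** *Assume (A1). The following statements hold uniformly over all $n\ge p$ and all designs of rank $p$.*

*(a) If $p$ is fixed, then $R\asymp_P1$.*

*(b) If $f$ is bounded and $E|\varepsilon_1|<\infty$, then $R\asymp_Pp$ uniformly in $p$, and $ER/p$ lies between two positive constants that depend only on $f$.*

*(c) If $f$ is symmetric about zero and log-concave, then*

$$\frac{p}{\pi e}\le f(0)\,ER\le p\qquad\text{and}\qquad P\{f(0)R>t\}\le P(\Gamma_p>t)\quad(t>0).$$

**Proof.** Choose $a,\ell>0$ so that $f$ is continuous and at least $\ell$ on $[-a,a]$. Let $S$ be the larger of the two conditional survival functions in (B1). Then $H(w)\ge1-S(w)\ge\ell\min(w,a)$, and $H(w)\to\infty$ as $w\to\infty$. Hence $\psi(t)$ is finite for each $t$. Part (a) follows from (5) with $t$ large and (6) with $t$ small.

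If the mean is finite, then $\int_0^\infty S<\infty$. Since also $\int_0^wS\le w$, the constant $C$ is finite. Part (b) follows from Theorem 2 and Markov's inequality.

In (c), $|\varepsilon_1|$ is independent of its sign. It has a log-concave density, so its hazard rate is nondecreasing and starts at $2f(0)$. Apply Theorem 2 with $S(w)=e^{-2f(0)w}$ and $L=f(0)$. QED

The finite mean in (b) is necessary, since $R=\sum_i|\varepsilon_i|$ when $n=p$. We do not claim that the constants in (c) are optimal, but the upper one cannot be lowered by more than a factor of two. To see this, take a one-way layout with group sizes $n_1,\dots,n_p$ and $f(w)=e^{-|w|}/2$. Then $R=\sum_kn_k\min_{i\in\text{group }k}|\varepsilon_i|$, so $f(0)R$ has the law of $\Gamma_p/2$.

To return to the Euclidean norm, let $\lambda_n=\min_{\|u\|=1}\|Xu\|_1$.

**Corollary 4.** *Suppose that (A1) holds and that every elemental set is examined.*

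*(a) If $p$ is fixed, then $\|b_{o,n}-\beta\|=O_P(1/\lambda_n)$ for every sequence of designs of rank $p$.*

*(b) If $f$ is bounded and $E|\varepsilon_1|<\infty$, then $\|b_{o,n}-\beta\|=O_P(p/\lambda_n)$ for any $p=p_n\le n$. If (B2) and (B3) also hold, then $\|b_{o,n}-\beta\|\asymp_Pp/n$.*

**Proof.** We have $\lambda_n\|b_{o,n}-\beta\|\le R\le\|X(b_{o,n}-\beta)\|_1$. Condition (B2) gives $\lambda_n\ge\kappa n$, and (B3) bounds the last term by $\Lambda n\|b_{o,n}-\beta\|$. Now use Corollary 3. QED

Because (A2) implies (B2), part (a) contains Theorem 1 of Olive and Hawkins (2007). It also applies to an intercept together with the indicator of a group of size $m=o(n)$. There (A2) fails, but $\lambda_n\ge m/\sqrt2$ for large $n$, so the error is $O_P(1/m)$.

## 3 Random starts and other targets

Suppose now that $K\le N$ elemental sets are drawn uniformly, with or without replacement, independently of the data. Put

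$$\rho=\frac pn\Big(\frac NK\Big)^{1/p}.$$

Since $(n/p)^p\le N\le(en/p)^p$, we have $K^{-1/p}\le\rho\le eK^{-1/p}$. The next proof turns the existence of one good set into a count by thinning the cases at random, a device familiar from Clarkson and Shor (1989).

**Theorem 5.** *Let the errors be iid with density $f$.*

*(a) Suppose that $f\ge\ell>0$ on $[-a,a]$ and that (B2) holds. If $s\ge1$ and $r=s^2\rho/(\ell\kappa)\le a$, then*

$$P(\|b_{o,n}-\beta\|>r)\le2P(\Gamma_p\ge sp)+\exp(-s^p/2).$$

*(b) Suppose that $f\le L$ and that (B3) holds. Then for all $s>0$,*

$$P\{\|b_{o,n}-\beta\|\le s\rho/(L\Lambda)\}\le(\pi es)^p.$$

*If the conditions on $f$ and $X$ in both parts hold and $K^{1/p}\to\infty$, then $\|b_{o,n}-\beta\|\asymp_PK^{-1/p}$ for any $p=p_n$.*

**Proof.** (a) Call $J$ good if $\|b_J-\beta\|\le r$, and let $G$ be the number of good sets. Retain each case independently with probability $\theta=(K/N)^{1/p}/s\le1$. Run the search with $z_i=x_i$ and $g=0$, taking $w_i=\varepsilon_i$ for retained cases and $w_i=\infty$ for the others.

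Let $F$ be the event that no good set is wholly retained. On $F$ the path escapes or ends outside the ball of radius $r$, so it contains a point $ru$ with $\|u\|=1$. Each $I_i$ then contains $0$ and $rx_i^Tu$. Since $r\le a$,

$$W\ge\sum_i\nu_i(I_i)\ge\theta\ell\sum_i\min(r|x_i^Tu|,a)\ge\theta\ell r\kappa n=sp.$$

By Lemma 1, $P(F)\le P(\Gamma_p\ge sp)$. On the other hand, a union bound gives $P(F\mid\varepsilon)\ge1-G\theta^p$. Therefore

$$P(G\theta^p\le1/2)\le2P(\Gamma_p\ge sp).$$

If $G\theta^p>1/2$, then $KG/N>s^p/2$. The chance that all $K$ draws miss the good sets is then at most $(1-G/N)^K\le\exp(-s^p/2)$.

(b) By (B3), a fit within $s\rho/(L\Lambda)$ of $\beta$ has $\|X(b_J-\beta)\|_1\le t$, where $t=(sp/L)(N/K)^{1/p}$. Each draw is uniform on the $N$ sets, so the probability is at most $K/N$ times the right side of (6).

The final statement follows from (a), (b) and the bound $P(\Gamma_p\ge sp)\le1/s$. QED

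Under the conditions of (b), an algorithm that reports one of $K$ random elemental fits can be consistent only if $(\log K)/p\to\infty$. It can have error $O_P(\sqrt{p/n})$ only if $K\ge(cn/p)^{p/2}$ for some $c>0$ and all large $n$. These restrictions apply to every criterion.

For fixed $p$ and iid predictors, the orders can be refined to limit laws. The point process argument in part (a) below is of the kind used by Knight (2001) for linear programming estimators.

**Theorem 6.** *Fix $p$, and assume (A1) with $f$ bounded. Let the $x_i$ be iid with law $\mu$ and independent of the errors, with $E\|x_1\|<\infty$ and $d=E|\det X_J|>0$.*

*(a) If every set is examined, then $n\|b_{o,n}-\beta\|$ converges in law to the distance from the origin to the nearest vertex of the hyperplanes $\{v:x^Tv=w\}$, where the pairs $(x,w)$ form a Poisson process with intensity $f(0)\,\mu(dx)\,dw$.*

*(b) If $K\to\infty$ and $K/N\to0$, then for $t>0$,*

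$$P(K^{1/p}\|b_{o,n}-\beta\|>t)\to\exp\{-\omega_pf(0)^p\,d\,t^p\}.$$

**Proof.** (a) Whether $n\|b_{o,n}-\beta\|\le t$ is a fixed function of those points $(x_i,n\varepsilon_i)$ that lie in $D=\{(x,w):|w|\le t\|x\|\}$. The mean measure of these points has density $f(w/n)$ with respect to $\mu(dx)\,dw$, and $D$ has finite measure. By bounded convergence, the density tends to $f(0)$ in $L_1(D)$. The Poisson approximation to the binomial then shows that the point process on $D$ converges in total variation to the stated Poisson process. The limiting distance is almost surely finite because $d>0$.

(b) Put $r=tK^{-1/p}$, so that $r\to0$ and $nr\to\infty$, and define $G$ as in the preceding proof. By (8), the bound $|\det X_J|\le\prod_{j\in J}\|x_j\|$ and dominated convergence,

$$EG\sim N\omega_pr^pf(0)^pd.$$

Every case in a good set satisfies $|\varepsilon_i|\le r\|x_i\|$, an event of probability $O(r)$. So two sets sharing $k$ cases are both good with probability $O(r^{2p-k})$, while disjoint sets are independent. Hence

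$$\operatorname{Var}G=O\Big(\sum_{k=1}^p(nr)^{2p-k}\Big)=o\big((EG)^2\big),$$

and $KG/N\to\omega_pf(0)^pd\,t^p$ in probability. When $G\le N-K$, the conditional probability of missing every good set lies between $\{1-G/(N-K)\}^K$ and $(1-G/N)^K$. Both tend in probability to the stated limit, and bounded convergence completes the proof. QED

Olive and Hawkins (2007, Theorem 5) also approximate a fixed vector $c$ by elemental fits. A bound for each fixed $c$ does not cover an estimator such as LTS, which is computed from the same errors. The last result holds simultaneously for all targets whose fitted values are near the true ones. Its logarithm is the usual cost of uniformity in net arguments (Haussler and Welzl 1987).

**Theorem 7.** *Assume (A1), with $f$ positive and continuous on $[-2a,2a]$, and suppose that $Ee^{\eta|\varepsilon_1|}<\infty$ for some $\eta>0$. Let $\mathcal C=\{c:\max_i|x_i^T(c-\beta)|\le a\}$. There is an $h>0$, depending only on $f$ and $a$, such that for every design of rank $p$ and every $t>0$,*

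$$\sup_{c\in\mathcal C}\min_J\|X(b_J-c)\|_1\le\frac1h\Big\{p+4p\log\Big(2+\frac{4ahn}p\Big)+4t\Big\} \tag{9}$$

*with probability at least $1-e^{-t}$. In a balanced one-way layout with $n/p\to\infty$, the mean of the left side is at least a positive constant times $p\log(n/p)$.*

**Proof.** Let $\ell$ be the minimum of $f$ on $[-2a,2a]$. If $|y|\le a$, each sign of $\varepsilon_1-y$ has probability at least $\ell a$. Given that sign, the survival function of $|\varepsilon_1-y|$ is at most

$$\min\{1-\ell\min(w,a),\ C'e^{-\eta w}\},$$

with $C'$ free of $y$. For a small enough $h>0$, this is at most $e^{-hw}$ for all $w\ge0$.

For fixed $c\in\mathcal C$, write (1) as $Y=Xc+\{\varepsilon-X(c-\beta)\}$. The new errors satisfy (B1) with $S(w)=e^{-hw}$. Theorem 2 and the identity $Ee^{\Gamma_p/2}=2^p$ give

$$P\Big\{\min_J\|X(b_J-c)\|_1>2s/h\Big\}\le2^pe^{-s/2}.$$

In the norm $\|X\cdot\|_1$, the set $\mathcal C$ lies in a ball of radius $an$. Comparing volumes shows that a maximal $(p/h)$-separated subset of $\mathcal C$ has at most $(1+2ahn/p)^p$ points. Every $c\in\mathcal C$ is within $p/h$ of one of them. A union bound with $s=2p\log(2+4ahn/p)+2t$ proves (9).

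In the one-way layout with groups of size $m=n/p$, the left side of (9) equals $m\sum_k\Delta_k$. Here $\Delta_k$ is the greatest distance from a point of $[-a,a]$ to the nearest error in group $k$. Let $L$ bound $f$ on $[-a,a]$, and place in that interval $\lfloor2a/\delta\rfloor$ disjoint intervals of length $\delta=(\log m)/(2Lm)$. Each contains no error from group $k$ with probability at least $(1-L\delta)^m\sim m^{-1/2}$, so the expected number of empty intervals tends to infinity. Their indicators are negatively correlated, and Chebyshev's inequality gives $P(\Delta_k\ge\delta/2)\to1$. The mean of the left side is thus at least $\{1-o(1)\}\,p(\log m)/(4L)$. QED

Suppose that (B2) holds along with the assumptions of Theorem 7, and let $\hat\beta$ be any estimator with $P(\hat\beta\in\mathcal C)\to1$. Then some elemental fit is within $O_P\{(p/n)\log(2n/p)\}$ of $\hat\beta$ in the Euclidean norm. This distance is negligible compared with $\sqrt{p/n}$ whenever $p/n\to0$.

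## 4 References

Campi, M.C., and Garatti, S. (2008), The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* **19**, 1211-1230.

Clarkson, K.L., and Shor, P.W. (1989), Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* **4**, 387-421.

Dyer, M.E., Frieze, A.M., and McDiarmid, C.J.H. (1986), On linear programs with random costs, *Math. Programming* **35**, 3-16.

Haussler, D., and Welzl, E. (1987), $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* **2**, 127-151.

Hawkins, D.M. (1993), The accuracy of elemental set approximations for regression, *J. Amer. Statist. Assoc.* **88**, 580-589.

Hawkins, D.M., and Olive, D.J. (2002), Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm, *J. Amer. Statist. Assoc.* **97**, 136-148.

Knight, K. (2001), Limiting distributions of linear programming estimators, *Extremes* **4**, 87-103.

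Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces* (Springer, Berlin).

Olive, D.J., and Hawkins, D.M. (2007), Behavior of elemental sets in regression, *Statist. Probab. Lett.* **77**, 621-624.

Rousseeuw, P.J. (1984), Least median of squares regression, *J. Amer. Statist. Assoc.* **79**, 871-880.

Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory* (Cambridge University Press, Cambridge, 2nd ed.).

Schneider, R., and Weil, W. (2008), *Stochastic and Integral Geometry* (Springer, Berlin).
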